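# (Ir)regularity of Long Horizon Restless Bandits: A Winding Number Counts the Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite horizon restless bandits, the LP-based index policy becomes optimal exponentially fast in the number of arms when the problem is *regular*, a condition that asks for exactly one null index per epoch. Regularity looks unrelated to indexability and stability, which Whittle's policy needs in infinite horizon. We show that for long horizons it contains both. For almost every model and every large horizon $T$, irregular epochs occur only near the two ends. The first epochs have a net excess of exactly $k$ null indexes and the last ones a net deficit of $k$. Here $k$ is the number of unstable eigenvalues of the stationary priority dynamics, which is also a winding number. A non-indexable arm has $k\ge1$ for an interval of budgets. The same integer decides how many arms are needed to approach the LP bound. If $k=0$, order $\log T$ arms suffice. If $k\ge1$, every index policy needs order $\rho^{2T}$ arms, where $\rho>1$ can be arbitrarily close to $2$, while the LP-update policy needs order $T^2$.

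## 1 Introduction

A restless bandit consists of $N$ Markovian arms, of which $\alpha N$ must be activated at every epoch. In infinite horizon, Whittle's policy [14] is asymptotically optimal if the arms are indexable and the mean field dynamics has a global attractor [13].

Gast, Gaujal and Yan [6] study a finite horizon $T$, with time-dependent indexes obtained from a linear program. Their LP-filling policy is asymptotically optimal without either assumption. It converges exponentially fast if the problem is *regular*: at each epoch exactly one state has a null index, and the LP splits that state between the two actions. They also report two separate numerical observations. Most of their sparse random models are irregular. On another sparse model, LP-filling is still far from optimal with $10^5$ arms, which they trace to an eigenvalue close to $1.16$.

We ask *where the irregular epochs are, and what determines their number*. The answer links irregularity to unstable eigenvalues. Our contributions, which hold for almost every model, are the following.

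1. We count the null indexes (Theorem 3). Apart from boundedly many epochs at each end, there is exactly one per epoch. The net excess at the beginning and the net deficit at the end both equal the number $k$ of unstable eigenvalues.
2. We deduce that regularity for long horizons implies local stability, and that regularity for long horizons at all budgets implies indexability (Corollary 4).
3. We bound the gap to the LP with constants that depend on neither $N$ nor $T$ (Theorem 5). For regular problems the exponential rate does not deteriorate with $T$. For $k\ge1$, every index policy needs exponentially many arms, and the best base valid for all models is $4$ (Proposition 6).

### 1.1 Related work

Finite horizon Lagrangian indexes appear in [10] and [3]. The $O(1/\sqrt N)$ bound of [3] has a constant that grows like $2^T$, and our results show that this base cannot be lowered. Faster rates hold under non-degeneracy [16, 7], which is shown in [7] to be almost equivalent to the existence of an asymptotically optimal priority policy. The exponential rates obtained in [6, 7] can be exponentially small in $T$. In [15], a gap of order $1/\sqrt N$ is proved for one degenerate example, and uniqueness of the LP solution is assumed and observed numerically. We prove uniqueness for almost every time-homogeneous model.

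The closest works concern the average reward. Hong, Xie, Chen and Wang [9] use the same linearized dynamics as we do. They obtain an exponentially small gap when it is stable, and an $\Omega(1/\sqrt N)$ gap for a class of unstable models. Gast and Narasimha [8] use dissipativity to show that LP-update loses $O(1/\sqrt N)$ per step. Our two bounds of order $T/\sqrt N$ are finite horizon counterparts of these results and serve as a benchmark. To our knowledge, the count of null indexes, its consequences for regularity, and the exponential lower bound are new.

Several tools come from elsewhere. Marginal work is due to Niño-Mora (see [11]). Exponential turnpike estimates are classical in control [4]. So are bounds on the number of randomizations in constrained MDPs [1] and on the number of basic variables per period in staircase LPs [5]. Matching free variables with unstable roots is the idea of Blanchard and Kahn [2] for linear economic models, which Onatski [12] expressed as a winding number.

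## 2 Model description

We use the setting of [6]. An arm has $d\ge2$ states. In state $s$ and under action $a\in\{0,1\}$, it earns $R^a_s$ and moves according to the row $P^a_s$ of a stochastic matrix $P^a$, independently of the other arms. At each epoch $0\le t<T$, exactly $\alpha N$ arms are activated, with $0<\alpha<1$. The initial empirical distribution is $m$. A *model* is a tuple $(P^0,P^1,R^0,R^1,\alpha,m)$. Whenever $N$ appears, $\alpha N$ and $Nm$ are integral.

Let $M_s(t)$ be the fraction of arms in state $s$, and $Y_{s,a}(t)$ the fraction in state $s$ that receive action $a$. For $y\in\mathbb R^{2d}$, put
$$(Jy)_s=y_{s,0}+y_{s,1},\qquad Ay=\sum_s y_{s,1},\qquad \phi(y)=\sum_{s,a}y_{s,a}P^a_s .$$
The LP relaxation is
$$V_{\rm rel}(m,T)=\max_{y\ge0}\sum_{t<T}R\cdot y(t)\quad\text{s.t.}\quad Ay(t)=\alpha,\quad Jy(t+1)=\phi(y(t)),\quad Jy(0)=m.\tag{1}$$
We write $y^*$ for a solution and $m^*(t)=Jy^*(t)$. A policy $\pi$ may be randomized and history dependent. Its *gap* $G_\pi$ is $V_{\rm rel}(m,T)$ minus its expected total reward per arm, and $G_{\rm opt}$ is the smallest gap.

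## 3 LP-based indexes and marginal work

Let $\gamma_t$ be optimal multipliers of the budget constraints in (1). Let $h(t)$ be the value function of one arm with rewards $R^a_s+a\gamma_t$, with $h(T)=0$. The reduced costs and the *LP-indexes* are
$$c_{s,a}(t)=h_s(t)-R^a_s-a\gamma_t-P^a_sh(t+1),\qquad I_s(t)=c_{s,0}(t)-c_{s,1}(t).\tag{2}$$
We have $\min_a c_{s,a}(t)=0$ and $c(t)\cdot y^*(t)=0$. Since $\mathbb E[Y]$ is feasible for (1), duality gives, for every policy,
$$G_\pi=\sum_{t<T}\mathbb E\,[c(t)\cdot Y(t)].\tag{3}$$

Let $n_t$ be the number of states with $I_s(t)=0$. Epoch $t$ is a *tie* if $n_t\ge2$ and a *hole* if $n_t=0$. A state is *split* if both actions have positive mass in it. The problem is *regular* if every epoch has a single null-index state and this state is split.

The stationary version of (1) is
$$\max_{y\ge0}R\cdot y\quad\text{s.t.}\quad Ay=\alpha,\quad Jy=\phi(y),\quad \textstyle\sum_{s,a}y_{s,a}=1,\tag{4}$$
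with reduced costs
$$\bar c_{s,a}=g+\bar h_s-R^a_s-a\bar\gamma-P^a_s\bar h.\tag{5}$$
For the models considered below, (4) has a unique solution $\bar y$ with a single split state $\sigma$. Let $S^+$ be the set of fully active states and $e$ its indicator column. Let $\bar P$ have rows $P^1_s$ on $S^+$ and $P^0_s$ elsewhere, and let $b=P^1_\sigma-P^0_\sigma$.

Near $J\bar y$, a priority policy activates $S^+$ and fills the budget with state $\sigma$. It therefore maps a deviation $x$ to $x\Phi$, where
$$\Phi=\bar P-e\,b.$$
We always regard $\Phi$ as acting on the space $Z$ of zero-sum row vectors.

**Definition 1.** We denote by $k$ the number of eigenvalues of $\Phi$ of modulus larger than $1$, with multiplicity, and by $\rho$ its spectral radius.

This integer can be read from a single arm. The *marginal work* of $\sigma$ is the discounted number of extra activations caused by one activation in $\sigma$:
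$$w(z)=1+\sum_{j\ge1}z^j\,b\bar P^{j-1}e .$$
The determinant formula for a rank one update gives, on $Z$,
$$\det(I-z\Phi)=\det(I-z\bar P)\,w(z).\tag{6}$$
A positive $\bar P$ contracts $Z$. Hence, if $w$ does not vanish on the unit circle, $k$ is the number of times $w(z)$ winds around $0$ as the discount factor $z$ goes around that circle.

Our results concern *generic* models. These have positive $P^0,P^1,m$ and avoid a countable list of coincidences, given in Definition 3 of Appendix A.1. Genericity involves neither $N$ nor $T$.

**Proposition 1.** *Fix $R^0$, $\alpha$ and $m>0$ such that no set of states has initial mass $\alpha$.*

*(a) Fix any stochastic matrices $\hat P^0,\hat P^1$. For a row vector $q>0$ with $\varepsilon:=1-\sum_sq_s>0$, let $P^a=\varepsilon\hat P^a+\mathbf 1q$. The model is generic for almost every $(q,R^1)$.*

*(b) The model is generic for almost every $(P^0,P^1,R^1)$.*

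Thus sparse or rested arms are covered once they are given an arbitrarily small restart probability. The difficulty is that finitely many parameters must remove the coincidences at all epochs. The proof, in Appendix A.3, uses the powers of $\varepsilon$ to tell the epochs apart.

## 4 Counting the ties

Define the cumulative excess of null indexes by
$$H_t=\sum_{u<t}(n_u-1).$$

**Theorem 2.** *For a generic model and any $T$, the solution of (1) and its multipliers are unique. A state has a null index if and only if it is split. Moreover,*
$$H_0=H_T=0,\qquad 0\le H_t\le d-1 .$$

So each extra null index is matched by a later hole, and the problem is regular exactly when $H\equiv0$. Our main result gives the height of $H$.

**Theorem 3.** *For a generic model there exist $L$ and $T_0$ such that, for all $T\ge T_0$:*

1. *For $L\le t<T-L$, the index $I_s(t)$ is positive on $S^+$, null at $\sigma$, and negative elsewhere.*
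2. *For $0\le t<L$, the signs of $I_s(t)$ and of $I_s(T-1-t)$ do not depend on $T$.*
3. *For $L\le t\le T-L$,*
$$H_t=k=\frac1{2\pi i}\oint_{|z|=1}\frac{w'(z)}{w(z)}\,dz .$$

*Sketch of proof.* Theorems 2 and 3 are proved in Appendix A.4. A turnpike estimate shows that $y^*(t)$ and $c(t)$ are close to their stationary values away from the two ends. There, $m^*(t)$ follows the linear dynamics $\Phi$. As $T\to\infty$, it must therefore start this stretch on the stable subspace of $\Phi$. This imposes $k$ equations, and each requires one more split state. At the other end, the trajectory can leave along the $k$ unstable directions at no cost, which removes $k$ split states. Genericity makes both counts exact. □

Recall that an arm is *indexable* if, for the average reward $R^a_s+a\gamma$, the set of states where activation is strictly better grows with $\gamma$.

**Corollary 4.** *(a) If a generic model is regular for infinitely many horizons, then it is regular for all large horizons and $\rho<1$. If $k\ge1$, every large horizon has a tie among its first $L$ epochs and at least $k$ holes among its last $L$ epochs.*

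*(b) Fix $R^0$ and $m>0$. For almost every $(P^0,P^1,R^1)$ the following holds. If the arm is not indexable, there is an open interval of budgets such that, for each rational $\alpha$ in it, the problem is irregular for all large $T$.*

The proof is in Appendix A.5. The converse of the first assertion is false, and genericity cannot be dropped (Section 6).

## 5 The number of arms needed by the LP policies

**Definition 2.** An *index policy* always activates arms with a positive LP-index before those with a null index, and these before arms with a negative index. Within each of the three classes its choices are arbitrary.

The *LP-filling* policy of [6] is an index policy. Until the budget is exhausted, it activates the positive-index arms, then at most $\lfloor Ny^*_{s,1}(t)\rfloor$ arms in each null-index state $s$, then the remaining arms by decreasing index. For regular problems it is the LP-regular policy of [6]. The *LP-update* policy solves (1) again at each epoch from the current state, and applies the first decision with unbiased rounding.

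**Theorem 5.** *For a generic model there exist $C$ and $T_0$ such that the following holds for all $T\ge T_0$ and all $N$.*

1. *If the problem is regular, then*
$$C^{-1}Te^{-CN}\le G_{\rm opt}\le G_{\rm fill}\le CT^2e^{-N/C}.$$
2. *If it is irregular and $k=0$, then*
$$C^{-1}\big(N^{-1/2}+Te^{-CN}\big)\le G_{\rm opt}\le G_{\rm fill}\le C\big(N^{-1/2}+T^2e^{-N/C}\big).$$
3. *If $k\ge1$, then*
$$\frac{T}{C\sqrt N}\le G_{\rm opt}\le G_{\rm up}\le\frac{CT}{\sqrt N}.$$
*Moreover, for every index policy $\pi$,*
$$G_\pi\ge\frac1C\min\Big\{1,\frac{\rho^T}{\sqrt N}\Big\},\qquad\text{while}\qquad G_{\rm fill}\le\frac{C\|\Phi^T\|}{\sqrt N}.$$

*Sketch of proof.* The details are in Appendix A.6. In the stationary stretch, all index policies act alike near $m^*(t)$ and multiply the noise by $\Phi$ at each step. If $k=0$ the noise dies out, and only the holes cause a loss. If $k\ge1$ it grows to $\rho^T/\sqrt N$, without any loss as long as it remains small. The last $L$ epochs lack $k$ split states and cannot absorb any unstable deviation, so a loss of that size is paid there. □

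For almost every $(P^0,P^1)$, $\Phi$ has simple eigenvalues, because its discriminant is a nonzero polynomial (take $P^0=P^1$). Then $\|\Phi^T\|=\Theta(\rho^T)$, and the number of arms needed to bring the gap below a small fixed constant is as follows.

| | $k=0$ | $k\ge1$ |
|---|---|---|
| Optimal policy | $\Theta(\log T)$ | $\Theta(T^2)$, attained by LP-update |
| Best index policy, or LP-filling | $\Theta(\log T)$ | $\Theta(\rho^{2T})$ |

## 6 Examples

Each case of Theorem 5 occurs on a set of models of positive measure. Let $\tau$ be the largest total variation distance between two of the $2d$ rows $P^a_s$. The computations are in Appendix B.

**Scenario 1: Fast mixing.** Suppose that the numbers $R^1_s-R^0_s$ differ pairwise by more than $4\tau\|R\|_\infty/(1-\tau)$. A generic model of this kind is regular for every $T$.

**Scenario 2: Stable but irregular.** The two-state model of [6, Appendix B] has $\Phi=-3/4$, so $k=0$. For every $T\ge4$ it has $(n_0,\dots,n_{T-1})=(1,\dots,1,2,0)$, and so do all nearby models.

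**Scenario 3: Unstable models.**

**Proposition 6.** *Every generic model has $\rho\le2\tau<2$. For each $j\ge1$ there are a dimension $d$ and a nonempty open set of models with $k=j$. For each $\rho_0<2$ there are a dimension $d$ and a nonempty open set of models with $\rho>\rho_0$.*

In particular, no bound $G_\pi\le C\beta^T/\sqrt N$ with $\beta<2$ holds for index policies on all models, even if $C$ depends on the model. The construction also gives non-generic models with $k\ge1$ that are regular for every $T$.

## 7 Conclusion and future work

A finite horizon removes the need for indexability and stability in proofs of asymptotic optimality. For long horizons, both reappear in the regularity condition, and stability governs the number of arms that an index policy needs.

Our constants are not explicit, and the proofs use positive transition matrices. With exact zeros, states of zero mass should contribute to the count, and we leave this case open. For problems with several budget constraints, we expect $w$ to be replaced by the determinant of a marginal work matrix.

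## A Proof of the main theorems

### A.1 Notations

Throughout, $P^0$, $P^1$ and $m$ are positive. The constants $C$ and $\theta\in(0,1)$, and those implicit in $O(\cdot)$, depend only on the model and may change from line to line. Row vectors carry the $L_1$ norm. The dual $Z^*$ of $Z$ is the space of column vectors modulo constants, normed by the span.

For any multipliers, Bellman's equation gives ${\rm span}\,h(t)\le2\|R\|_\infty+\tau\,{\rm span}\,h(t+1)$. Hence
$${\rm span}\,h(t)\le 2\|R\|_\infty/(1-\tau).\tag{7}$$
For optimal multipliers, some index is nonnegative and some is nonpositive at each epoch. So $\gamma_t$, $c(t)$ and $h(t)-h(t+1)$ are bounded uniformly in $t$ and $T$.

The first genericity condition concerns the stationary problem.

**(G1)** No choice of $(g,\bar h,\bar\gamma)$ makes (5) vanish at $d+2$ pairs $(s,a)$. Every feasible point of (4) has a split state. The map $\Phi$ has no eigenvalue of modulus $1$.

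By the first two clauses and complementary slackness, every solution of (4) has support $\bar B:=\{\bar c=0\}$, of size $d+1$. The solution is unique, since a line through two solutions would contain one with smaller support. Thus $\Phi$ is well defined. By the third clause, $Z=Z_{\rm st}\oplus Z_{\rm un}$, the sum of the stable and unstable subspaces of $\Phi$, with $\dim Z_{\rm un}=k$.

We work on three time sets $\mathbb T$, each with an integer $\chi$.

| $\mathbb T$ | initial time | terminal time | $\chi$ |
|---|---|---|---|
| $\{0,\dots,T-1\}$ | $0$ | $T$ | $0$ |
| $\mathbb T_{\rm in}=\{0,1,\dots\}$ | $0$ | none | $k$ |
| $\mathbb T_{\rm out}=\{\dots,-2,-1\}$ | none | $0$ | $-k$ |

In the following definitions, a condition at a time that does not exist is void.

- A *flow* is a bounded sequence $y(t)\in\mathbb R^{2d}$ of total mass $1$, with $Ay(t)=\alpha$, $Jy(t+1)=\phi(y(t))$, and $Jy=m$ at the initial time.
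- A *cost sequence* is a sequence $c(t)$ of the form (2), for any $\gamma$ and any $h$ of bounded span that vanishes at the terminal time. No sign is imposed on flows or cost sequences.
- A *pattern* is a sequence of sets $B_t$ of pairs $(s,a)$, each involving every state and both actions, with $B_t=\bar B$ for all but finitely many $t$. We write $D(B_t)$ for the space of vectors $\delta$ supported in $B_t$ with zero mass and $A\delta=0$. Its dimension is $|B_t|-2$.
- A *primal mode* of a pattern is a bounded sequence $\delta(t)\in D(B_t)$ with $J\delta(t+1)=\phi(\delta(t))$, and $J\delta=0$ at the initial time.
- A *dual mode* is a bounded sequence $v(t)\in Z^*$, zero at the terminal time, such that for each $t\in\mathbb T$ there are reals $\beta_t,\omega_t$ with
$$v_s(t)-P^a_sv(t+1)=a\beta_t+\omega_t\quad\text{for all }(s,a)\in B_t.\tag{8}$$
Equivalently, $(J\delta)v(t)=\phi(\delta)v(t+1)$ for all $\delta\in D(B_t)$.

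**Definition 3.** A model with positive $P^0,P^1,m$ is *generic* if it satisfies (G1) and, for every pattern on $\mathbb T_{\rm in}$, on $\mathbb T_{\rm out}$, or on any finite horizon:

**(G2)** If a flow is supported in the pattern, the pattern has no nonzero dual mode.

**(G3)** If a cost sequence vanishes on the pattern, the pattern has no nonzero primal mode.

We use two elementary facts. First, if $\delta$ has zero mass and $A\delta=0$, then
$${\rm dist}(\delta,D(B_t))\le2\sum_{(s,a)\notin B_t}|\delta_{s,a}|.\tag{9}$$
Indeed, each entry outside $B_t$ can be moved to a pair of $B_t$ with the same action.

Second, take two flows and two cost sequences. Put $x(t)=J(y-y')(t)$, $x(t+1)=\phi((y-y')(t))$ and $v=h-h'$. Expanding (2) gives
$$(y-y')(t)\cdot(c-c')(t)=x(t)v(t)-x(t+1)v(t+1).\tag{10}$$
This identity does not use the initial or terminal conditions.

### A.2 Three technical lemmas

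We assume (G1) in this section.

**Lemma 7.** *The map $J$ is a bijection from $D(\bar B)$ to $Z$, and $\phi(\delta)=(J\delta)\Phi$ on $D(\bar B)$. For $B_t=\bar B$, relation (8) reads $v(t)=\Phi v(t+1)$. On a half-line, the bounded solutions of these recursions are exactly those taking values in the following subspaces.*

| | $t\to+\infty$ | $t\to-\infty$ |
|---|---|---|
| $x(t+1)=x(t)\Phi$ | $Z_{\rm st}$ | $Z_{\rm un}$ |
| $v(t)=\Phi v(t+1)$ | $Z_{\rm st}^\perp$ | $Z_{\rm un}^\perp$ |

*Each vector of the subspace is the endpoint value of exactly one bounded solution, and this solution decays exponentially.*

*Proof.* Let $\delta\in D(\bar B)$ and $x=J\delta$. Each state $s\ne\sigma$ has a single entry, equal to $x_s$, and $A\delta=0$ forces $\delta_{\sigma,1}=-xe$. This gives the bijection and $\phi(\delta)=x\bar P-(xe)b$. The form of (8) follows by duality. The remaining claims hold because $\Phi^j$ decays exponentially on $Z_{\rm st}$, while $\Phi$ is invertible on $Z_{\rm un}$ and $\Phi^{-j}$ decays exponentially there. □

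**Lemma 8.** *If the primal and dual modes of a pattern form spaces of dimensions $p$ and $p^*$, then*
$$\sum_{t\in\mathbb T}(|B_t|-d-1)=\chi+p-p^*.$$

*Proof.* For a window $[t_0,t_1)$ and subspaces $F_0,F_1\subseteq Z$, define $\Gamma$ on $\prod_{t_0\le t<t_1}D(B_t)$ by
$$\Gamma\delta=\Big(J\delta(t_0)\bmod F_0,\ \ \big(J\delta(t)-\phi(\delta(t-1))\big)_{t_0<t<t_1},\ \ -\phi(\delta(t_1-1))\bmod F_1\Big).$$
Its target is $(Z/F_0)\times Z^{t_1-t_0-1}\times(Z/F_1)$. Comparing dimensions,
$$\sum_{t_0\le t<t_1}(|B_t|-d-1)={\rm codim}\,F_1-\dim F_0+\dim\ker\Gamma-\dim{\rm coker}\,\Gamma.\tag{11}$$
The annihilator of the image of $\Gamma$ consists of the sequences $v(t_0),\dots,v(t_1)$ that satisfy (8), $v(t_0)\perp F_0$ and $v(t_1)\perp F_1$.

For a finite horizon, take the whole horizon and $(F_0,F_1)=(0,Z)$. On $\mathbb T_{\rm in}$, take $[0,L)$ and $(0,Z_{\rm st})$. On $\mathbb T_{\rm out}$, take $[-L,0)$ and $(Z_{\rm un},Z)$. Here $L\ge1$ is such that $B_t=\bar B$ outside the window. In each case ${\rm codim}\,F_1-\dim F_0=\chi$. By Lemma 7, restriction to the window identifies the primal modes with the kernel and the dual modes with the annihilator. □

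**Lemma 9.** *Every optimal primal-dual pair of (1) satisfies*
$$\|y^*(t)-\bar y\|+\|c(t)-\bar c\|\le C\theta^{\min(t,T-t)}.$$

*Proof.* Set $m^*(T)=\phi(y^*(T-1))$. Let $x(t)=m^*(t)-J\bar y$ and $v(t)=h(t)-\bar h\in Z^*$. The numbers $z_t=\|x(t)\|+\|v(t)\|$ are bounded by (7). Apply (10) with the stationary pair, for which $h'(t)=\bar h-tg\mathbf 1$. By complementary slackness,
$$\Delta_t:=y^*(t)\cdot\bar c+\bar y\cdot c(t)=x(t+1)v(t+1)-x(t)v(t).\tag{12}$$
Both terms of $\Delta_t$ are nonnegative. Hence $y^*(t)$ is $O(\Delta_t)$ outside $\bar B$, and $c(t)$ is $O(\Delta_t)$ on $\bar B$.

By (9) and Lemma 7, $x(t+1)=x(t)\Phi+O(\Delta_t)$ and $y^*(t)-\bar y=O(z_t+\Delta_t)$.

On the dual side, represent $v(t+1)$ by a zero-sum vector. Then $c_{s,a}(t)-\bar c_{s,a}=u_s-a\beta-P^a_sv(t+1)$, where $u$ represents $v(t)$ and $\beta=\gamma_t-\bar\gamma$. The two pairs at $\sigma$ give $\beta=-bv(t+1)+O(\Delta_t)$. The pairs of $\bar B$ then give $u=\Phi v(t+1)+O(\Delta_t)$. Thus $v(t)=\Phi v(t+1)+O(\Delta_t)$ and $c(t)-\bar c=O(z_{t+1}+\Delta_t)$.

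Fix $i<j$. Split the two recursions along the stable and unstable subspaces, and solve each part on $[i,j]$ in the direction in which it contracts. Summing geometric series and using (12), we get
$$\sum_{t=i}^jz_t\le C\Big(z_i+z_j+\sum_{t=i}^{j-1}\Delta_t\Big)\le C(z_i+z_j).$$
For $K_i=\sum_{t=i}^{T-i}z_t$, this gives $K_0\le C$ and $K_i\le C(K_i-K_{i+1})$. Hence $K_i\le C\theta^i$. The lemma follows since $\Delta_t\le C(z_t+z_{t+1})$. □

### A.3 Proof of Proposition 1

We prove (a) by showing that, outside a countable set of values of $\varepsilon$, the non-generic $(q,R^1)$ with $\sum_s q_s=1-\varepsilon$ lie in countably many proper affine subspaces. The non-generic set is measurable: by Lemma 7, each condition concerns a finite linear system whose coefficients are Borel functions of the parameters.

**Condition (G1).** Suppose (5) vanishes on a given set of $d+2$ pairs. This set supports some $\delta\neq0$, chosen independently of $R$, with zero mass, $A\delta=0$ and $J\delta=\phi(\delta)$, because these are at most $d+1$ independent equations. Then $0=\delta\cdot\bar c=-\delta\cdot R$. The active part of $\delta$ is nonzero, since $P^0$ fixes no nonzero vector of $Z$. So $R^1$ lies in a hyperplane.

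Suppose a feasible point of (4) has no split state. Its set $S$ of active states is nonempty and proper, and
$$q(I-\varepsilon\hat P^S)^{-1}\mathbf 1_S=\alpha,$$
where $\hat P^S$ uses action $1$ on $S$ and action $0$ elsewhere. The vector $(I-\varepsilon\hat P^S)^{-1}\mathbf 1_S$ is not constant, because $\mathbf 1_S$ is not. So this is a proper affine condition on $q$.

Finally, there are finitely many candidates for $\bar B$. For each of them, $\Phi=\varepsilon\hat\Phi$ on $Z$, with $\hat\Phi$ fixed. After removing finitely many values, $\varepsilon$ lies in one of finitely many open intervals on which $\Phi$ has no eigenvalue of modulus $1$ and $Z_{\rm st},Z_{\rm un}$ are constant.

Now fix a candidate $\bar B$, such an interval $\mathcal I$, and a pattern. There are countably many choices. The modes depend on $(q,R^1)$ only through $\varepsilon$. Moreover, the substitutions $\delta(t)=\varepsilon^t\hat\delta(t)$ and $v(t)=\varepsilon^{-t}\hat v(t)$ remove $\varepsilon$ from their equations. By Lemma 7, boundedness is a subspace condition that is the same for all $\varepsilon\in\mathcal I$. So if a nonzero mode exists for one $\varepsilon\in\mathcal I$, a fixed $\hat\delta$ or $\hat v$ gives one for every $\varepsilon\in\mathcal I$.

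**Condition (G2).** Represent each $\hat v(t)$ by a zero-sum vector. Absorbing $qv(t+1)$ into $\omega_t$, write (8) as
$$v_s(t)-\varepsilon\hat P^a_sv(t+1)=a\beta_t+\omega_t .$$
As $B_t$ contains both actions, $\beta_t$ and $\omega_t$ are summable and depend only on $\varepsilon$. Suppose a flow $y$ is supported in the pattern. Weighting these equations by $y(t)$ gives
$$(Jy(t))v(t)-\big(\phi(y(t))-q\big)v(t+1)=\alpha\beta_t+\omega_t.$$
Summing over $t$,
$$q\,u(\varepsilon)=\sum_t(\alpha\beta_t+\omega_t)-mv(0),\qquad u(\varepsilon):=\sum_{t\in\mathbb T}\varepsilon^{-t-1}\hat v(t+1),$$
where the term $mv(0)$ is absent on $\mathbb T_{\rm out}$.

The Laurent series $u$ converges on $\mathcal I$. If one of its coefficients is nonzero, it has at most countably many zeros. For every other $\varepsilon$, the zero-sum vector $u(\varepsilon)$ is not constant, and the equation is a proper affine condition on $q$.

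If all coefficients vanish, the mode is nonzero only at the initial time. Then $v_s(0)=a\beta_0+\omega_0$ on $B_0$ with $\beta_0\ne0$, so no state has both actions in $B_0$. The active states then have initial mass $\alpha$, which is excluded.

**Condition (G3).** Suppose a cost sequence vanishes on the pattern. Summing $\delta(t)\cdot c(t)=0$, the terms in $h$ telescope and leave
$$R\cdot\sum_t\varepsilon^t\hat\delta(t)=0.$$
The active part of $\hat\delta$ is not identically zero. Otherwise $J\delta(t+1)=J\delta(t)P^0$, and $\delta=0$ by the initial condition or by boundedness at $-\infty$. So for all but countably many $\varepsilon$, this is a proper affine condition on $R^1$. This proves (a).

For (b), Fubini's theorem shows that for almost every $q$, almost every $(\hat P^0,\hat P^1,R^1)$ gives a generic model. Take a sequence of such $q$ tending to $0$. The images of the affine maps $\hat P\mapsto\varepsilon\hat P+\mathbf 1q$ cover all pairs of positive stochastic matrices. □

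### A.4 Proof of Theorems 2 and 3

A *solution* on $\mathbb T$ is a nonnegative flow $y$ and a nonnegative cost sequence $c$ such that $y(t)\cdot c(t)=0$ for all $t$, and ${\rm supp}\,y(t)=\{c(t)=0\}=\bar B$ for all but finitely many $t$.

**Lemma 10.** *For a generic model, each time set has at most one solution, and its multipliers are unique. It satisfies ${\rm supp}\,y(t)=\{c(t)=0\}=:B_t$ for all $t$. This pattern has no nonzero mode, and $\sum_t(|B_t|-d-1)=\chi$.*

*Proof.* The sets $B'_t={\rm supp}\,y(t)$ and $B''_t=\{c(t)=0\}$ form patterns, and $B'_t\subseteq B''_t$. Lemma 8, with (G2) for $B'$ and (G3) for $B''$, gives
$$\chi\le\sum_t(|B'_t|-d-1)\le\sum_t(|B''_t|-d-1)\le\chi .$$
So the two patterns coincide, and both (G2) and (G3) apply to them.

Let $(y',c')$ be another solution, and sum (10) over $\mathbb T$. The boundary terms vanish: $x=0$ at an initial time, $v=0$ at a terminal time, and at an infinite end $v$ is bounded while $x$ decays by Lemma 7. Hence $\sum_t(y\cdot c'+y'\cdot c)(t)=0$. So $(y,c')$ is also a solution, and the two solutions have the same pattern.

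Now $y-y'$ is a primal mode and $h-h'$ is a dual mode, so both vanish. Therefore $c_{s,a}(t)-c'_{s,a}(t)$ equals a constant minus $a(\gamma_t-\gamma'_t)$. It vanishes on $B_t$, which contains both actions. Thus $\gamma=\gamma'$ and $c=c'$. □

**Proof of Theorem 2.** An optimal primal-dual pair of (1) is a solution, and $n_t=|B_t|-d$. Lemma 10 gives everything except the bounds on $H_t$.

Apply (11) on $[0,t)$ with $F_0=0$. For $F_1=Z$, an element of the annihilator extends by zero to a dual mode. So the cokernel is trivial and $H_t\ge0$. For $F_1=0$, a kernel element extends by zero to a primal mode. So the kernel is trivial and $H_t\le d-1$. □

**Proof of Theorem 3.** By Lemma 9 there is $L\ge1$ such that, for $L\le t<T-L$, we have $y^*(t)\ge\bar y/2$ and $c(t)\ge\bar c/2$ entrywise. Complementary slackness then forces $B_t=\bar B$. This is part 1.

Let $T\to\infty$, after subtracting the constant $h_1(0)$ from every $h(t)$. By the bounds that follow (7), every subsequence has a further subsequence along which $y^*(t)$, $h(t)$ and $\gamma_t$ converge for each $t$. The limit inherits the two inequalities above for $t\ge L$, so it is a solution on $\mathbb T_{\rm in}$. By Lemma 10, the whole sequence $(y^*,c)$ converges to this solution. Likewise, $(y^*(T+t),c(T+t))$ converges to the solution on $\mathbb T_{\rm out}$.

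In both limits, exactly one of $y_{s,a}(t)$ and $c_{s,a}(t)$ is positive. So for large $T$, the patterns of the first and last $L$ epochs are those of the limits. This is part 2. Lemma 10 on $\mathbb T_{\rm in}$ gives $H_L=k$, and part 3 follows from part 1 and (6). □

The convergence also provides $\kappa>0$ such that, for all $T\ge T_0$ and all $t$,
$$y^*_{s,a}(t)\ge\kappa\ \text{ on }B_t,\qquad c_{s,a}(t)\ge\kappa\ \text{ outside }B_t.\tag{13}$$

### A.5 Proof of Corollary 4

Part (a) follows from Theorems 2 and 3, since $H$ decreases by at most one per epoch.

For (b), Proposition 1 lets us assume that the model is generic for every rational $\alpha$ that is not the initial mass of a set of states. Let $I_s(\gamma)$ be the advantage of activation in the average reward problem. It is continuous and piecewise affine in $\gamma$.

If the arm is not indexable, there are $\sigma$ and $\bar\gamma$ such that $I_\sigma(\bar\gamma)=0$ and $I_\sigma>0$ just to the left of $\bar\gamma$. By the first clause of (G1), the other indexes are nonzero at $\bar\gamma$. Let $S^+$ be the set where they are positive, and define $\bar B$, $\bar P$, $e$, $b$ and $\Phi$ from $(S^+,\sigma)$.

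Just to the left of $\bar\gamma$, the optimal policy has matrix $P'=\bar P+\mathbf 1_\sigma b$ and activation vector $e'=e+\mathbf 1_\sigma$. The slope of $I_\sigma$ there is $1+\sum_{j\ge0}b(P')^je'$, and it is negative. Since $\Phi=P'-e'b$, formula (6) with $(P',e')$ and $z=1$ gives $\det(I-\Phi)<0$ on $Z$. So $\Phi$ has a real eigenvalue larger than $1$.

Let $y^0$ and $y^1$ be the stationary state-action distributions of the policies that activate $S^+$ and $S^+\cup\{\sigma\}$. If $Ay^0=Ay^1$, then $y^1-y^0$ is a nonzero element of $D(\bar B)$, and $J(y^1-y^0)$ is a nonzero fixed vector of $\Phi$. This is impossible.

For $\alpha$ strictly between $Ay^0$ and $Ay^1$, a mixture of $y^0$ and $y^1$ is feasible for (4). It is optimal, because the reduced costs at $\bar\gamma$ vanish on its support. Hence $k\ge1$. Apply (a) on a subinterval that avoids the finitely many excluded budgets. □

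### A.6 Proof of Theorem 5

Let
$$X(t)=M(t)-m^*(t),\qquad E(t)=M(t+1)-\phi(Y(t)),\qquad \ell_t=c(t)\cdot Y(t).$$
By (3), $G_\pi=\sum_t\mathbb E\ell_t$. Let $\mathcal F_t$ be the history up to and including the decision at epoch $t$. Given $\mathcal F_t$, the noise is centered and satisfies [6, Lemma 5]
$$\mathbb E\|E(t)\|\le\sqrt{d/N},\qquad\mathbb P(\|E(t)\|\ge r)\le2de^{-2Nr^2/d^2}.$$

By (9) and (13), for every policy,
$$Y(t)-y^*(t)=\delta(t)+O(\ell_t)\quad\text{with }\delta(t)\in D(B_t).\tag{14}$$
Lemma 7 then gives, for $L\le t<T-L$,
$$X(t+1)=X(t)\Phi+E(t)+U(t),\qquad\|U(t)\|\le C\ell_t,\tag{15}$$
where $U(t)$ is $\mathcal F_t$-measurable. For an index policy we also have
$$n_t\ge1\ \text{ and }\ \|X(t)\|\le\kappa\quad\Longrightarrow\quad\ell_t=0.\tag{16}$$
Indeed, by (13), the positive-index arms then have mass at most $\alpha$, and the nonnegative-index arms have mass at least $\alpha$.

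#### A.6.1 Upper bounds

**LP-filling.** The decision is computed from $M(t)$ and the rounded quotas by a bounded number of minima, sums and differences. The same computation applied to $m^*(t)$ and the exact quotas returns $y^*(t)$. Hence
$$\ell_t+\|Y(t)-y^*(t)\|\le C(\|X(t)\|+1/N).\tag{17}$$

If $k=0$, let $\Lambda_j=\theta^j$ with $\rho<\theta<1$. If $k\ge1$, let $\Lambda_j=(1+j)^i\rho^j$, where $i\ge0$ is such that $\Lambda_j=\Theta(\|\Phi^j\|)$. Use (17) on the $2L$ boundary epochs, and (15) and (16) on the others. If $\|X(u)\|\le\kappa$ for all $u<t$, we obtain
$$\|X(t)\|\le a_t:=C\sum_{u<t}\Lambda_{t-u}\big(\|E(u)\|+1/N\big).$$

Let $k=0$. Choose $r>0$ and $N_0$ such that $a_t\le\kappa$ for all $t$ whenever $N\ge N_0$ and $\max_u\|E(u)\|\le r$. This event fails with probability at most $CTe^{-N/C}$, and the total loss is always at most $CT$. On the event, (16) shows that only the holes contribute. There are none in the regular case, and at most $2L$ otherwise. By (17), each contributes at most $C(\mathbb Ea_t+1/N)\le C/\sqrt N$. Values $N<N_0$ are absorbed in $C$. This proves the upper bounds of parts 1 and 2.

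Let $k\ge1$. Then $a_t$ is nondecreasing, so $\min(\|X(t)\|,\kappa)\le a_t$ for every $t$. As $\|X(t)\|\le2$, (17) gives $\ell_t\le C(a_t+1/N)$. Therefore
$$G_{\rm fill}\le\frac C{\sqrt N}\sum_{t<T}\sum_{j\le t}\Lambda_j\le \frac{C\|\Phi^T\|}{\sqrt N}.$$

**LP-update.** We follow [6, Appendix A.5], with a uniform Lipschitz constant. By duality, $h(0)$ is a supergradient of $V_{\rm rel}(\cdot,n)$. So (7) makes this function $C$-Lipschitz for every $n$. Let $\tilde y(t)$ be the decision before rounding, so that $\|Y(t)-\tilde y(t)\|\le2d/N$. Bellman's principle gives
$$G_{\rm up}=\sum_t\mathbb E\big[V_{\rm rel}(\phi(\tilde y(t)),T-t-1)-V_{\rm rel}(M(t+1),T-t-1)\big]\le \frac{CT}{\sqrt N}.$$

#### A.6.2 Lower bounds

The first lemma says that a deviation must be explained by noise or by loss at nearby epochs, past or future.

**Lemma 11.** *For $T$ large, every policy and $L\le t\le T-L$,*
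$$\|X(t)\|\le C\Psi_t,\qquad\text{where }\ \Psi_t=\sum_{u<T}\theta^{|t-u|}\big(\ell_u+\|E(u)\|\big).$$

*Proof.* Write $X=X_{\rm st}+X_{\rm un}$, and let $x_0=\|X_{\rm st}(L)\|$ and $x_1=\|X_{\rm un}(T-L)\|$. Solving (15) forward on $Z_{\rm st}$ and backward on $Z_{\rm un}$ gives
$$\|X_{\rm st}(t)\|\le C(\theta^{t-L}x_0+\Psi_t),\qquad\|X_{\rm un}(t)\|\le C(\theta^{T-L-t}x_1+\Psi_t).\tag{18}$$

By Lemma 10, the maps $\Gamma$ of the two half-line patterns are injective, and they do not depend on $T$. Apply them to the vectors $\delta(t)$ of (14). On the first $L$ epochs, $\Gamma\delta=O(\Psi_L+\|X_{\rm un}(L)\|)$. On the last $L$ epochs, $\Gamma\delta=O(\Psi_{T-L}+\|X_{\rm st}(T-L)\|)$. By injectivity, $\delta$ obeys the same bounds. With $n=T-2L$, (18) then yields
$$x_0\le C(\Psi_L+\theta^nx_1),\qquad x_1\le C(\Psi_{T-L}+\theta^nx_0).$$
Note that $\theta^{|t-t'|}\Psi_{t'}\le\Psi_t$. Once $C\theta^n\le1/2$, it follows that $x_0\le C\Psi_L$ and $x_1\le C\Psi_{T-L}$. Substituting in (18) proves the lemma. □

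**Lemma 12.** *Let $f\in\mathbb C^d$ be non-constant and $|\lambda|>1$. There is $\eta>0$, depending only on $f$, $\lambda$ and the model, with the following property. For every policy, every $n\ge1$ and every bounded $\mathcal F_t$-measurable $\zeta$, the variable $W=\zeta+\sum_{j<n}\lambda^{-j}E(t+j)f$ satisfies $\mathbb P(|W|\ge\eta/\sqrt N)\ge\eta$.*

*Proof.* Given $\mathcal F_u$, the variable $E(u)f$ is an average of $N$ independent, centered and bounded terms. Their variances are bounded below, since the rows $P^a_s$ are positive. So its second moment is at least $1/(CN)$ and its fourth moment is at most $C/N^2$.

Condition on $\mathcal F_t$. Orthogonality of martingale increments gives $\mathbb E|W|^2\ge|\zeta|^2+1/(CN)$. Minkowski's inequality gives $\mathbb E|W|^4\le(|\zeta|+C/\sqrt N)^4$. The Paley–Zygmund inequality applied to $|W|^2$ concludes. □

**Parts 1 and 2.** Fix $s\ne\sigma$. At each epoch $L\le t<T-L$, all arms are in state $s$ with probability at least $e^{-CN}$. In that case $\ell_t\ge\kappa\min(\alpha,1-\alpha)$. So $G_{\rm opt}\ge C^{-1}Te^{-CN}$.

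An irregular problem has a hole $t\ge1$, by Theorem 2. Let $f$ be the indicator of its positive-index states, so that $m^*(t)f=\alpha$. The mass of $Y(t)$ outside $B_t$ is at least $|X(t)f|$. Lemma 12 with $n=1$ gives $\mathbb E\ell_t\ge1/(C\sqrt N)$.

**Part 3, any policy.** Choose a non-constant $f\in\mathbb C^d$ with $\|f\|_\infty=1$ and $\Phi f=\lambda f$ modulo constants, where $|\lambda|=\rho$. Put $\xi_t=X(t)f$. Lemma 11 gives
$$\mathbb E|\xi_{T-L}|\le C\big(G_\pi+1/\sqrt N\big).\tag{19}$$
For $L\le t<T-L$, (15) and Jensen's inequality give $\mathbb E|\xi_{t+1}|\ge\rho\,\mathbb E|\xi_t|-C\,\mathbb E\ell_t$. Lemma 12 gives $\mathbb E|\xi_t|\ge\eta^2/\sqrt N$. Summing over $t$,
$$CG_\pi\ge(\rho-1)(T-2L)\,\eta^2/\sqrt N-\mathbb E|\xi_{T-L}|.$$
Together with (19), this shows that $G_\pi\ge T/(C\sqrt N)$ once $T_0$ is large enough.

**Part 3, index policies.** The previous bound settles any bounded range of $N$, so we may assume that $N$ is large. Let $n_N=O(\log N)$ be the least $n\ge1$ with $\eta\rho^{n-1}/\sqrt N>\kappa$. Put $n=\min(n_N,T-2L)$. Let $\mathcal E$ be the event that $\|X(t)\|\le\kappa$ for all $L\le t\le L+n$.

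By Lemma 11, for a small constant $r>0$, the inequality $\|X(t)\|>\kappa$ implies
$$\sum_u\theta^{|t-u|}\big(\ell_u+\mathbf 1_{\{\|E(u)\|>r\}}\big)\ge1/C.$$
Markov's inequality and a sum over $t$ give
$$\mathbb P(\mathcal E^c)\le CG_\pi+C(n_N+1)e^{-N/C}.$$
If $\mathbb P(\mathcal E^c)\ge\eta/2$, then $G_\pi\ge1/C$ and we are done.

Suppose that $\mathbb P(\mathcal E^c)<\eta/2$. On $\mathcal E$, (15) and (16) give $\xi_{L+n}=\lambda^{n-1}W$, where
$$W=\lambda\xi_L+\sum_{j<n}\lambda^{-j}E(L+j)f.$$
By Lemma 12, with probability at least $\eta/2$,
$$\eta\rho^{n-1}/\sqrt N\le|\xi_{L+n}|\le\kappa .$$
This forces $n<n_N$, so $n=T-2L$. Now (19) gives $G_\pi\ge(\rho^T/C-1)/\sqrt N$, which proves the claim for $T_0$ large enough. □

## B Details on the examples

**Scenario 1.** By (2) and (7), $I_s(t)$ is within $2\tau\|R\|_\infty/(1-\tau)$ of $R^1_s-R^0_s+\gamma_t$. So the indexes are pairwise distinct and $n_t\le1$. Since $H_T=0$, we get $n_t=1$ for all $t$.

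**Scenario 2.** The model has $\alpha=0.25$, $m=(0.5,0.5)$, $R^0=0$, $R^1=(0.6,0.2)$ and
$$P^1=\begin{pmatrix}0.2&0.8\\0.95&0.05\end{pmatrix},\qquad P^0=\begin{pmatrix}0.6&0.4\\0.15&0.85\end{pmatrix}.$$
With $x_t=m_1(t)$ and $u_t=y_{1,1}(t)$, the dynamics is $x_{t+1}=0.35+0.45x_t-1.2u_t$. Take $u_t=\min(x_t,0.25)$, except at $T-2$, where $u_{T-2}$ is chosen so that $x_{T-1}=0.25$. Then $x_1=0.275$ and $x_t\in[0.17,0.22]$ for $2\le t\le T-2$. Hence $0<u_{T-2}<0.17$, and both states are split at $T-2$.

For the dual, put $p_t=(h_1(t)-h_2(t))/0.4$. Then $I_1(t)-I_2(t)=0.4(1-1.2p_{t+1})$. Choose $\gamma_{T-1}=-4/15$, which gives $I_1>0>I_2$ at $T-1$ and $p_{T-1}=5/6$. At each earlier epoch, choose $\gamma_t$ so that the split states have a null index. This gives $p_{T-2}=3/8$, then $p_t=1-0.75p_{t+1}$ for $2\le t<T-2$, and $p_1=0.45p_2$.

All these values are at most $23/32<5/6$, so $I_1(t)>I_2(t)$ for $t<T-2$. Complementary slackness holds, and the trajectory is optimal. The inequalities have uniform margins and both recursions contract. So nearby models have the same pattern for all $T\ge4$.

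**Proof of Proposition 6.** For $\delta\in D(\bar B)$ and $x=J\delta$, the proof of Lemma 7 gives $\|\delta\|\le\|x\|+2|xe|\le2\|x\|$. As $\delta$ has zero mass, $\|x\Phi\|=\|\phi(\delta)\|\le\tau\|\delta\|$. Hence $\rho\le2\tau$.

For the constructions, let $p(z)=1-\sum_{i\in K}z^i$ with $K\subseteq\{1,\dots,n\}$ and $|K|\ge2$. Take a state $\sigma$ and two paths of $n$ states each. Under $\hat P^a$, state $\sigma$ enters path $a$. Whatever the action, an arm then advances along its path and returns to $\sigma$ at the end. Let $S^+$ be the set of states of path $1$ whose position is in $K$. This determines $\bar B$.

Put $P^a=\varepsilon\hat P^a+\mathbf 1q$, with $q>0$ and $\varepsilon$ close to $1$. Let the reward be $0$ on $\bar B$ and $-1/2$ elsewhere. Then $w(z)=p(\varepsilon z)$.

Since $w(1)\ne0$, the argument of Appendix A.5 gives an interval of budgets for which (4) has a feasible point with support $\bar B$. This point is optimal, with $g=\bar\gamma=0$, $\bar h=0$ and $\bar c=-R$. The basis $\bar B$ is invertible, its variables are positive, and the other reduced costs are positive. So it remains the optimal basis for nearby models, and the eigenvalues of $\Phi$ vary continuously.

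The polynomial $1-z^j-z^{2j}$ has $j$ zeros in the unit disc and none on the circle, which gives $k=j$. The positive zero of $1-z-\dots-z^n$ tends to $1/2$, which gives values of $\rho$ arbitrarily close to $2$. □

Finally, start the unperturbed model from $m=J\bar y$. Then $y^*(t)=\bar y$ and $c(t)=\bar c$ are optimal for every $T$. This non-generic problem is regular for all horizons although $k\ge1$.
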